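# On the limiting photon efficiency of coherent-state communications with a fixed passive mixer and the most general separable measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coherent-state codewords on the pure-loss optical channel, with a small mean received photon number $\mathcal E$ per mode. The receiver sends the codeword and any number of vacuum modes through a fixed passive interferometer, and then applies any measurement that is separable across the output ports. This allows coherent feedback, squeezed control signals that are not entangled across ports, single-port nonlinearities, and repeated partial measurements. We prove that as $\mathcal E\to0$ the best photon information efficiency in this class is $\log(1/\mathcal E)-\log\log(1/\mathcal E)+\log2-1+o(1)$ nats per photon, a value that pulse-position modulation with direct detection already attains. Chung, Guha and Zheng obtained the first two terms for symbol-by-symbol displacement receivers. We also show that the constant term changes if the interferometer can be reconfigured after a partial measurement. With on-off detectors alone, two stages gain a positive constant number of nats per photon in the limit, and a larger fixed number of stages gains at least $1/500$. With arbitrary separable detectors, $R$ stages gain at most $\log R+o(1)$.

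---

Let a codeword $x\in\mathbb C^N$ be sent as the product coherent state $|x_1\rangle\cdots|x_N\rangle$. Loss only rescales the amplitudes, so we count photons at the receiver and require $\mathbb E|X|^2\le N\mathcal E$. Logarithms are natural, and $L=\log(1/\mathcal E)$. As $\mathcal E\to0$, the Holevo limit is $L+1+o(1)$ nats per photon [2].

Pulse-position modulation (PPM) puts $\mu=M\mathcal E$ photons into one of $M$ slots. Under direct detection it delivers $\mu^{-1}(1-e^{-\mu})\log M$ nats per photon. The choice $M=\lfloor2/(\mathcal EL)\rfloor$ gives $F+O(L^{-1}\log L)$, where

$$F=L-\log L+\log2-1. \tag{1}$$

This value is known [3, 4]. It reflects a compromise: a brighter pulse has a more informative position, but a second photon from a pulse only repeats the first. Wang and Wornell [5] proved that direct detection cannot exceed $L-\log L+2+\log13+o(1)$.

Chung, Guha and Zheng [1] asked whether feedback of the kind used by Dolinar [6] can narrow the gap. Their main theorem bounds the efficiency by $L-\log L+O(1)$. It assumes a finite alphabet, one adaptively chosen displacement per symbol, and on-off detection. They conjectured the same bound when a passive mixer precedes a receiver with arbitrarily varying control and, more generally, when the mixer is itself updated during detection. They also suggested squeezed control signals as a possible way forward.

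Rosati, Mari and Giovannetti [7] reduced adaptive mixers without auxiliary modes to single-mode measurements, and left open the effect of auxiliary modes that interact with several signal modes. Takeoka and Guha [8] treated Gaussian receivers. Shor [9] showed that, for some pure-state alphabets, partial local measurements coordinated by classical communication outperform all symbol-by-symbol measurements. Wang and Liu [10] recently compared fixed and feedback optics for a given alphabet on a given number of modes. In the capacity problem, both the alphabet and the number of modes are unbounded.

This paper has two aims. The first is to show that $F+o(1)$ is the optimal efficiency of *every fixed passive mixer followed by every separable quantum measurement*. This removes the restrictions of the theorem in [1], identifies its constant term, and proves the fixed-mixer form of the conjecture, even for non-classical detectors. The second aim is to show that a single reconfiguration of the mixer raises the constant term.

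Section I describes the receivers and bounds the contribution of one output port. Section II deals with a pulse that the mixer has spread over many ports. Section III states the capacity results, and Section IV concludes. Proofs are in the appendices.

## I. Measuring a Single Port

A *fixed-mixer receiver* has two parts. The mixer is a $K\times N$ matrix $V$ with $V^\dagger V=I$, where $K\ge N$ is arbitrary. It produces $K$ ports in coherent states with amplitudes $z=Vx$. The measurement is a POVM with countably many outcomes, each element being a sum of tensor products of positive single-port operators. We write $Y$ for the outcome and $p_x$ for its law.

Every protocol of local operations and classical communication among the ports is of this form. In particular, each port may be displaced, mixed with its own non-classical ancillas, and measured in several rounds. Loss in the mixer corresponds to ignored ports. Receivers with continuous records are understood as limits, to which our bounds pass by lower semicontinuity of mutual information. The class contains the Dolinar receiver and the Hadamard joint-detection receiver of [11].

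Refining a measurement cannot decrease mutual information or relative entropy. We therefore take the POVM elements to be $\bigotimes_j|\phi_{yj}\rangle\langle\phi_{yj}|$, with unnormalized vectors. For trace-class operators $O_j$, completeness gives

$$\sum_y\prod_j\langle\phi_{yj}|O_j|\phi_{yj}\rangle=\prod_j\operatorname{tr}O_j. \tag{2}$$

Hence, for fixed $x$ and any set $C$ of ports, the operators

$$\Big(\prod_{k\notin C}|\langle\phi_{yk}|z_k\rangle|^2\Big)\bigotimes_{j\in C}|\phi_{yj}\rangle\langle\phi_{yj}| \tag{3}$$

form a POVM on $C$ that reproduces $p_x$. This observation is familiar from hypothesis testing with separable measurements [12, 13].

Write the $j$-th row of $V$ as $\sqrt{\eta_j}\,u_j^\dagger$, with $u_j$ a unit vector. Ports with $\eta_j=0$ are always in vacuum and can be removed by (3). Put

$$a_j=u_j^\dagger x,\qquad \mu_j=|a_j|^2,\qquad b_j=|z_j|^2=\eta_j\mu_j.$$

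Thus port $j$ receives a fraction $\eta_j$ of a mode that holds $\mu_j$ photons. We have

$$\sum_j\eta_ju_ju_j^\dagger=I,\qquad\sum_j\eta_j=N,\qquad\sum_jb_j=|x|^2. \tag{4}$$

For a set $C$, the sums of $\eta_j$ and $b_j$ over $C$ are denoted $\eta(C)$ and $b(C)$. We call $b(C)$ the energy of $C$.

We use the parameters

$$\epsilon=L^{-1/6},\qquad Q=\exp(L^{3/5}),\qquad\beta=\exp(-L^{4/5}).$$

In Lemmas 1–4, Theorem 5 and Corollary 6, $\mathcal E$ is below an absolute threshold and all implied constants are absolute. They do not depend on $N$, $K$, $x$ or the receiver.

We compare port $j$ with the reference operator

$$\sigma_j(s)=|0\rangle\langle0|+\eta_js\,\Theta,\qquad\Theta=\sum_{k\ge1}\epsilon^{k-1}|k\rangle\langle k|,$$

where $\operatorname{tr}\Theta=(1-\epsilon)^{-1}\le2$. The *cost* of the port at intensity $s>0$ is

$$d_j(s)=\log\frac{|\langle\phi_{Yj}|z_j\rangle|^2}{\langle\phi_{Yj}|\sigma_j(s)|\phi_{Yj}\rangle},\qquad Y\sim p_x.$$

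It is non-increasing in $s$.

**Lemma 1.** *There is an absolute constant $c_0$ such that*

$$\mathbb E\,d_j(s)\le-b_j+(1-e^{-b_j})\Big[\log\Big(1+\frac{\mu_j}s\Big)+\frac{b_j}\epsilon+c_0\min\Big\{1,\frac s{\mu_j}\Big\}^{1/5}\Big]. \tag{5}$$

*In particular,*

$$\mathbb E\,d_j(s)\le b_j\big[\max\{\log(1+\mu_j/s),\,2/\epsilon\}+c_0\big]. \tag{6}$$

*Proof.* Appendix A. ∎

For a weak port with $\mu_j\gg\mathcal E$, the bound (5) at $s=\mathcal E$ is about $L+\log\mu_j-1$ per photon, as it is for photon counting. This grows with $\mu_j$. The opposing loss from repeated photons is invisible in a single port when $\eta_j$ is tiny, so we must consider groups of ports.

## II. Generalization to Clusters of Ports

Call a port *active* if it belongs to

$$A=\{j:\ 1/Q<\mu_j\le L^3\}.$$

When two ports of a group respond, it is cheaper to name the group once and raise its reference intensity from $\mathcal E$ to $\beta$. Naming a group will cost $L_2=L+2\log Q+2$ nats. The next lemma quantifies the saving.

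**Lemma 2.** *Let $C\subset A$ and $w=b(C)$. There is a set $\mathcal M_C$ of outcomes such that*

$$d_C=\begin{cases}L_2+\sum_{j\in C}d_j(\beta),&Y\in\mathcal M_C,\\ \sum_{j\in C}d_j(\mathcal E),&\text{otherwise}\end{cases}$$

*satisfies*

$$\mathbb E\,d_C\le\sum_{j\in C}b_j\Big[L+\log\mu_j-1-(1-\epsilon)\frac{Lw}{2+w}+4\epsilon\Big]. \tag{7}$$

*Proof.* Appendix B. ∎

If $w\ge\mu_j$ and $\mu_j$ is small, the bracket is at most about $L+\log\mu_j-1-L\mu_j/2$. This has maximum $F-1$, at $\mu_j=2/L$. We therefore want to place almost every port $j$ in a group of energy at least about $\mu_j$.

Say that ports $j$ and $k$ are *near*, written $j\sim k$, if $|u_j^\dagger u_k|^2\ge Q^{-5}$. By (4),

$$\eta(\{k:k\sim j\})\le Q^5. \tag{8}$$

Let $A_j=\{k\in A:k\sim j\}$, and define the *good* ports by

$$G=\{j\in A:\ \mu_j>L^{-2},\ b(A_j)\ge(1-4\epsilon)\mu_j\}.$$

A bright port can fail to be good because many small contributions from distant ports add coherently. In that case a sparse random sample of those ports predicts that it is bright. The sampling is a form of Maurey's empirical method [14].

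**Lemma 3.** *There are a law $P_0$ for a random variable $T$ and functions $s_j(T)\ge\mathcal E$, all independent of $x$, with the following property. For each $x$ there are a law $P_x$ and a set of ports $H\supset A^c$ such that, with $T\sim P_x$ independent of $Y$:*

*(a)* $D(P_x\|P_0)+(1-\epsilon)^{-1}\,\mathbb E\sum_j\eta_js_j(T)\le(1+O(\epsilon))N\mathcal E+O(\epsilon)|x|^2$;

*(b)* $\mathbb E\,d_j(s_j(T))\le b_j(L-\log Q+O(1))$ *for every $j\in H$;*

*(c) the ports $j\in A\setminus G$ with $\mu_j>L^{-2}$ have total energy at most $2\epsilon^{-2}b(H)$.*

*Proof.* Appendix C. ∎

Ports in $H$ are thus much cheaper than the target $F-1$, and they pay for the bright ports that are not good. It remains to group the good ports, using a short list of regions drawn without knowledge of $x$.

**Lemma 4.** *There is a random finite family $\{B(\omega)\}_{\omega\in\Omega}$ of sets of ports, generated independently of $x$, with $\mathbb E|\Omega|\le\epsilon Q^2N$ and $\eta(B(\omega))\le1/\beta$. For every $x$ one can choose disjoint clusters $C\subset A$ and distinct roots $\omega_C\in\Omega$, with $C\subset B(\omega_C)$, so that the following holds. The ports $j\in G$ that do not lie in a cluster of energy at least $(1-6\epsilon)\mu_j$ have expected total energy at most $2|x|^2/L$.*

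*Proof.* Appendix D. ∎

## III. Coded Transmission and Photon Efficiency

Let $C_{\sf fixed}(\mathcal E)$ be the supremum of $I(X;Y)/N$ over all $N$, all fixed-mixer receivers, and all input laws with $\mathbb E|X|^2\le N\mathcal E$. By Fano's inequality and outer coding, this is the capacity of the class with coherent-state codewords. Our main result is the following.

**Theorem 5.** *For every fixed-mixer receiver on $N$ modes there is a distribution $q$ on its outcomes such that, for all $x\in\mathbb C^N$,*

$$D(p_x\|q)\le(1+O(\epsilon))N\mathcal E+(F-1+O(\epsilon))|x|^2. \tag{9}$$

*Consequently, as $\mathcal E\to0$,*

$$\frac{C_{\sf fixed}(\mathcal E)}{\mathcal E}=\log\frac1{\mathcal E}-\log\log\frac1{\mathcal E}+\log2-1+O\Big(\Big(\log\frac1{\mathcal E}\Big)^{-1/6}\Big). \tag{10}$$

*PPM with direct detection attains (10).*

*Proof.* Appendix E. ∎

The same expansion therefore holds for every class between direct detection and the fixed-mixer receivers, including the class in the main theorem of [1]. The constant matters because, at a prescribed high efficiency, an extra $c$ nats per photon multiplies the attainable rate per mode by about $e^c$. Theorem 5 shows that this factor, relative to PPM, tends to one. The statement is asymptotic. We have not optimized the exponent $1/6$, and the threshold on $\mathcal E$ in our proof is far below practical values.

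We now let the mixer change. A *staged receiver* has finitely many stages. In each stage it passes the remaining light and some vacuum modes through a passive network, applies a separable measurement to some of the outputs, and keeps the others. All choices may depend on earlier outcomes. The ports measured in stage $r$ have amplitudes $W_rx$, and $\sum_rW_r^\dagger W_r\le I$ on every history.

**Corollary 6.** *Let $\kappa\ge1$. If a staged receiver has $\sum_r\operatorname{rank}W_r\le\kappa N$ on every history, then every input with $\mathbb E|X|^2\le N\mathcal E$ satisfies*

$$I(X;Y)\le N\mathcal E\,(F+\log\kappa+O(\epsilon)).$$

*Proof.* Appendix F. ∎

The adaptive decoders of [7] have $\kappa=1$, so (10) is also their optimal efficiency, with arbitrary single-mode detectors allowed. A receiver with $R$ stages has $\kappa\le R$, so the general conjecture of [1] holds for any bounded number of stages. The next theorem shows that the constant term then strictly exceeds that of direct detection.

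**Theorem 7.** *Let $C_R(\mathcal E)$ be the capacity with coherent-state codewords and $R$-stage receivers that use only passive optics, vacuum ancillas and on-off detectors. Put $\delta_R=\liminf_{\mathcal E\to0}\,[C_R(\mathcal E)/\mathcal E-F]$. Then $\delta_2>0$, and $\delta_R>1/500$ for all sufficiently large fixed $R$.*

*Proof.* Appendix G. ∎

The code places a PPM symbol with a random sign on each edge of a graph. Early clicks reveal that certain pulses, though not yet located, have positions that determine one another. The receiver interferes those pulses, so that a later click reveals a relative sign as well as a position. As in Shor's example [9], the gain relies on returning to partly measured signals. By Theorem 5 and Corollary 6, a gain of this order needs both partial measurement and renewed mixing.

## IV. Conclusion

For coherent-state codewords at low photon number, a fixed passive mixer followed by any separable measurement gains only $o(1)$ nats per photon over PPM with direct detection. Non-classical processing within individual ports therefore cannot close any part of the $\log\log(1/\mathcal E)$ gap to the Holevo limit. Reconfiguring the mixer does raise the constant term. We have not determined the optimal constant for $R\ge2$ stages, and our upper bound is not uniform in $R$.

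## Appendix A: Proof of Lemma 1

We begin with a scalar inequality related to Rothaus's lemma [15]. For $t\in\mathbb C$ and $r>0$, put $\tau=|t|$ and $\gamma=\log(1+1/r)$. We claim that

$$|1+t|^2\log\frac{|1+t|^2}{1+r\tau^2}-2\operatorname{Re}t\le\tau^2\big[\gamma+c_0\min\{1,r\}^{1/5}\big]. \tag{A1}$$

If $\tau\le1$, use $v\log v\le(v-1)+(v-1)^2$ with $v=|1+t|^2$. Since $|v-1|\le3\tau$, the left side is at most $10\tau^2$.

If $\tau\ge1$, the logarithm is at most $\gamma$ by Cauchy–Schwarz, and it is also at most $2\log(1+\tau)$. Since $(1+\tau)^2\le\tau^2+3\tau$, the left side is at most

$$\tau^2\Big[\min\{\gamma,2\log(1+\tau)\}+\frac{6\log(1+\tau)+2}\tau\Big].$$

In both cases the left side is at most $\tau^2[\min\{\gamma,2\log(1+\tau)\}+10]$. Choose $r_0<1$ so that $2\log(1+r^{-1/4})+10\le\gamma$ for all $r\le r_0$. Then (A1) holds for $r>r_0$ if $c_0$ is large, and it holds for $r\le r_0$ when $\tau\le r^{-1/4}$. In the remaining case, the last fraction in the display is $O(\tau^{-4/5})=O(r^{1/5})$. This proves (A1).

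Now drop the index $j$. If $b=0$ then $d(s)\le0$, so assume $b>0$. Write $|z\rangle=e^{-b/2}|0\rangle+|z^\perp\rangle$, and set $\alpha=e^{-b/2}\langle\phi|0\rangle$ and $\zeta=\langle\phi|z^\perp\rangle$. By Cauchy–Schwarz,

$$|\zeta|^2\le\langle\phi|\Theta|\phi\rangle\sum_{k\ge1}\epsilon^{1-k}e^{-b}\frac{b^k}{k!}\le\langle\phi|\Theta|\phi\rangle\,b\,e^{b/\epsilon-b}.$$

Hence $\langle\phi|\sigma(s)|\phi\rangle\ge e^b(|\alpha|^2+r|\zeta|^2)$ with $r=(s/\mu)e^{-b/\epsilon}$. In particular $d(s)$ is bounded above. It is integrable because $\mathbb Ee^{-d(s)}\le\operatorname{tr}\sigma(s)$.

Applying (A1) with $t=\zeta/\alpha$, and using continuity at $\alpha=0$, gives

$$|\alpha+\zeta|^2(d(s)+b)\le2\operatorname{Re}(\bar\alpha\zeta)+|\zeta|^2\big[\gamma+c_0\min\{1,r\}^{1/5}\big].$$

Sum this over the one-port POVM (3). The terms $\bar\alpha\zeta$ sum to zero because $\langle0|z^\perp\rangle=0$, and the terms $|\zeta|^2$ sum to $1-e^{-b}$. Since $r\le s/\mu$ and $\gamma\le\log(1+\mu/s)+b/\epsilon$, we obtain (5). Inequality (6) then follows from

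$$(1-e^{-b})(1+b/2)\le b, \tag{A2}$$

which is equivalent to $\tanh(b/2)\le b/2$.

## Appendix B: Proof of Lemma 2

For $j\in C$ put

$$r_j=\frac{\eta_j\beta\,\langle\phi_{Yj}|\Theta|\phi_{Yj}\rangle}{|\langle\phi_{Yj}|0\rangle|^2}\in[0,\infty].$$

Say that $j$ *fires* if $r_j>\epsilon$. Let $n$ be the number of ports in $C$ that fire, and take $\mathcal M_C=\{n\ge2\}$.

Put $L_1=\log(\beta/\mathcal E)=L-L^{4/5}$. From the definition of the cost, $d_j(\mathcal E)-d_j(\beta)\le\min\{r_j,L_1\}$. Therefore

$$d_C\le\sum_{j\in C}d_j(\beta)+\sum_{j\in C}r_j\mathbf 1_{r_j\le\epsilon}+L_1\mathbf 1_{n\ge1}+(L_2-L_1)\mathbf 1_{n\ge2}. \tag{B1}$$

We bound the four expectations in turn. Put $\xi=2\beta Q/\epsilon\le L^{-4}$. Active ports have $\eta_j\le Qb_j$, so $\eta_j\beta\operatorname{tr}\Theta\le\epsilon\xi b_j$. We will also use

$$|\langle\phi|z_j\rangle|^2\le2|\langle\phi|0\rangle|^2+2|\langle\phi|z_j^\perp\rangle|^2. \tag{B2}$$

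*First term.* Since $\beta/\mu_j\le\beta Q$, inequality (5) gives

$$\mathbb E\,d_j(\beta)\le b_j\big[\log\mu_j+L-L_1-1+\min\{1,w\}/\epsilon+o(\epsilon)\big].$$

*Second term.* By (B2) and (2),

$$\mathbb E[r_j\mathbf 1_{r_j\le\epsilon}]\le2\eta_j\beta\operatorname{tr}\Theta+2\epsilon b_j\le3\epsilon b_j.$$

*Third term.* Let $\Gamma$ be the sum of the operators (3) over outcomes with $n\ge1$, so that $0\le\Gamma\le I$. When $j$ fires, $|\langle\phi_{yj}|0\rangle|^2\le\eta_j\beta\langle\phi_{yj}|\Theta|\phi_{yj}\rangle/\epsilon$. A union bound and (2) show that $\Gamma$ has expectation at most $\xi w$ in the vacuum of $C$. The part of the coherent state on $C$ orthogonal to the vacuum has squared norm $1-e^{-w}$. The triangle inequality gives

$$\Pr(n\ge1)\le\big(\sqrt{\xi w}+\sqrt{1-e^{-w}}\big)^2\le1-e^{-w}+3w/L^2.$$

*Fourth term.* When $j$ fires, (B2) gives $|\langle\phi_{yj}|z_j\rangle|^2\le\langle\phi_{yj}|O_j|\phi_{yj}\rangle$, where

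$$O_j=2\eta_j\beta\Theta/\epsilon+2|z_j^\perp\rangle\langle z_j^\perp|,\qquad\operatorname{tr}O_j\le3b_j.$$

By (2), distinct ports $j,k$ both fire with probability at most $9b_jb_k$. Thus $\Pr(n\ge2)\le\min\{1,5w^2\}\le5w\min\{1,w\}$.

Since $L_2-L_1=O(L^{4/5})$, substituting into (B1) yields

$$\mathbb E\,d_C\le\sum_{j\in C}b_j(L+\log\mu_j-1+4\epsilon)-L_1(w-1+e^{-w})+O(L^{4/5})\,w\min\{1,w\}.$$

By (A2), $w-1+e^{-w}\ge w^2/(2+w)$. Also $w\min\{1,w\}\le3w^2/(2+w)$ and $L^{4/5}=o(\epsilon L)$. This proves (7).

## Appendix C: Proof of Lemma 3

Let $T=(g,\Pi)$. Here $g\in\mathbb C^N$, and $\Pi$ is an independent Poisson process of pairs $(k,\zeta)$, with $k$ a port and $\zeta\in\mathbb C$ a mark. Write $\mathcal{CN}$ for the circular complex Gaussian law.

- Under $P_0$, $g\sim\mathcal{CN}(0,I)$. Each port $k$ has intensity $\epsilon\mathcal E\eta_k$ and marks $\mathcal{CN}(0,1)$.
- Under $P_x$, $g\sim\mathcal{CN}(x/\sqrt L,I)$. Each port $k\in A$ has intensity $Q^{-2}\eta_k$ and marks $\mathcal{CN}(a_k,1)$. Other ports have no points.

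Define

$$\hat x=\sum_{(k,\zeta)\in\Pi}\zeta u_k,\qquad s_j(T)=\mathcal E+\big(|u_j^\dagger g|-\sqrt{2L}\big)_+^2+|u_j^\dagger\hat x|^2.$$

By (4), $a_j=\sum_k\eta_k(u_j^\dagger u_k)a_k$. Split this sum as $a_j^{\rm near}+a_j^{\rm far}+a_j^{\rm out}$, according as $k$ lies in $A_j$, $A\setminus A_j$ or $A^c$. Cauchy–Schwarz and (4) give

$$|a_j^{\rm near}|^2\le b(A_j),\qquad\sum_j\eta_j|a_j^{\rm out}|^2=|V^\dagger(z\mathbf 1_{A^c})|^2\le b(A^c). \tag{C1}$$

Let $H$ consist of $A^c$ and the ports $j\in A$ with

$$\mu_j>L^{-2},\qquad b(A_j)\le\mu_j,\qquad|a_j^{\rm far}|\ge\epsilon\sqrt{\mu_j}. \tag{C2}$$

*Part (a).* The Gaussian and Poisson relative entropy formulas give

$$D(P_x\|P_0)=\frac{|x|^2}L+\epsilon N\mathcal E+Q^{-2}\sum_{k\in A}\eta_k\Big[\log\frac1{Q^2\epsilon\mathcal E}-1+\mu_k\Big].$$

Since $\eta(A)\le Q|x|^2$, this is at most $\epsilon N\mathcal E+2|x|^2/L$.

Under $P_x$ we have $u_j^\dagger g=a_j/\sqrt L+g'$ with $g'\sim\mathcal{CN}(0,1)$, and $\mathbb E(|g'|-\sqrt{2L})_+^2\le e^{-2L}$. The middle term of $s_j$ therefore has mean at most $2\mu_j/L+2\mathcal E^2$. For the last term, $\sum_j\eta_j|u_j^\dagger\hat x|^2=|\hat x|^2$, and

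$$\mathbb E|\hat x|^2=Q^{-4}\Big|\sum_{k\in A}\eta_ka_ku_k\Big|^2+Q^{-2}\sum_{k\in A}\eta_k(\mu_k+1)\le\frac{3|x|^2}Q.$$

Summing with (4) proves (a).

*Part (b).* There are three cases. If $\mu_j\le1/Q$, apply (6) with $s_j\ge\mathcal E$.

If $\mu_j>L^3$, then $|g'|\le\frac12\sqrt{\mu_j/L}$ except with probability $e^{-\mu_j/(4L)}$. On this event $s_j\ge\mu_j/(16L)$. Thus

$$\mathbb E\log(1+\mu_j/s_j)\le\log(1+16L)+e^{-\mu_j/(4L)}\log(1+\mu_j/\mathcal E)=O(\log L),$$

and (6) bounds the expected cost by $O(b_j/\epsilon)$.

Finally, suppose that $j\in A$ satisfies (C2). Then $\eta(A_j)\le QL^3$, so $\Pi$ has no point in $A_j$ with probability at least $1/2$. This event is independent of

$$Z=\sum_{(k,\zeta)\in\Pi,\ k\notin A_j}\zeta\,u_j^\dagger u_k.$$

The mean of $Z$ is $Q^{-2}a_j^{\rm far}$, so $|\mathbb EZ|^2\ge Q^{-4}\epsilon^2L^{-2}\ge Q^{-5}(L^3+3)$. Put $v=\mathbb E|Z-\mathbb EZ|^2$. Each summand has $|u_j^\dagger u_k|^2<Q^{-5}$, and each mark satisfies $\mathbb E|\zeta|^4\le(L^3+3)\mathbb E|\zeta|^2$. The fourth-moment formula for a compound Poisson sum gives

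$$\mathbb E|Z-\mathbb EZ|^4\le3v^2+Q^{-5}(L^3+3)v\le3v^2+|\mathbb EZ|^2v.$$

Hence $\mathbb E|Z|^4\le24(\mathbb E|Z|^2)^2$. By the Paley–Zygmund inequality, $|Z|^2\ge\frac12\mathbb E|Z|^2\ge Q^{-5}$ with probability at least $1/96$. It follows that $s_j\ge Q^{-5}$ with probability at least $1/192$. Now (6) bounds the expected cost by $b_j[\frac{191}{192}L+O(\log Q)]$. This proves (b).

*Part (c).* Let $j\in A\setminus(G\cup H)$ have $\mu_j>L^{-2}$. Then $b(A_j)<(1-4\epsilon)\mu_j$, so (C1) gives $|a_j^{\rm near}|\le(1-2\epsilon)\sqrt{\mu_j}$. Since (C2) fails, $|a_j^{\rm far}|<\epsilon\sqrt{\mu_j}$. Therefore $|a_j^{\rm out}|\ge\epsilon\sqrt{\mu_j}$. By (C1), these ports have total energy at most $\epsilon^{-2}b(A^c)$. Adding $b(H)$ proves (c).

## Appendix D: Proof of Lemma 4

*The regions.* Let $m=\lceil5\epsilon^{-1}\log L\rceil$. Draw $2m$ independent Poisson processes $\Omega_1,\Omega_1',\dots,\Omega_m,\Omega_m'$ over a unit time interval. In each, points arrive at port $k$ at rate $Q\eta_k$. Call the points *landmarks*, and join two landmarks if their ports are near.

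For a landmark $\omega$, let $B(\omega)$ be the set of ports near some landmark within graph distance $m$ of $\omega$. Let $\Omega$ be the set of landmarks with $\eta(B(\omega))\le1/\beta$. None of this depends on $x$, and $\mathbb E|\Omega|\le2mQN\le\epsilon Q^2N$.

*The clusters.* Put

$$\lambda_i=L^3e^{-i\epsilon},\qquad G_i=\{j\in G:\lambda_i<\mu_j\le\lambda_{i-1}\},\qquad w_i=(1-5\epsilon)\lambda_i.$$

The sets $G_1,\dots,G_m$ partition $G$, and $w_i\ge L^{-2}/2$ for $i\le m$. Let $U$ denote the current union of the clusters, initially empty. For $i=1,\dots,m$, carry out two steps.

1. Call $c\in G_i$ *available* if $b(A_c\setminus U)\ge w_i$. Go through $\Omega_i$ in time order. Whenever a landmark arrives at an available port $c$, open the cluster $A_c\setminus U$ with that landmark as its root.
2. Freeze $U$. For each $j\in G_i\setminus U$, look for a port of $A_j\cap U$ that carries a landmark of $\Omega_i'$. If there is one, add $j$ to the cluster of one such port.

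By induction, after level $i$ every member of a cluster is near a landmark within distance $i$ of the root. Thus $C\subset B(\omega_C)$. If $j\in G_i$ is in a cluster by the end of level $i$, that cluster has energy at least $w_i\ge(1-6\epsilon)\mu_j$. Call the other ports of $G_i$ *missed*.

*Missed ports.* Let $O_i$ be the available set at the end of step 1. The available set only shrinks during that step, and each arrival in it opens a cluster. The expected number of clusters opened is therefore at least $Q\,\mathbb E\eta(O_i)$. By disjointness, that number never exceeds $2L^2|x|^2$. Hence $\mathbb E\,b(O_i)\le2L^5|x|^2/Q$.

If $j\in G_i\setminus O_i$, then $b(A_j\cap U)\ge\epsilon\lambda_i\ge L^{-3}$, and so $\eta(A_j\cap U)\ge L^{-6}$. The process $\Omega_i'$ is independent of the frozen set $U$, so $j$ is missed with probability at most $e^{-Q/L^6}$. The expected energy of all missed ports is at most

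$$\big(2mL^5/Q+e^{-Q/L^6}\big)|x|^2\le|x|^2/L.$$

*Roots outside $\Omega$.* We dissolve every cluster whose root is not in $\Omega$. For a port $j$, let $n_j$ count the chains $j\sim\omega_0\sim\dots\sim\omega_r$ of distinct landmarks with $0\le r\le2m$. By (8) and the multivariate Mecke formula [16],

$$\mathbb E\,n_j\le\sum_{r=0}^{2m}(2mQ^6)^{r+1}=\exp\big(O(L^{23/30}\log L)\big).$$

If $j\in B(\omega)$, every landmark within distance $m$ of $\omega$ ends such a chain. Then (8) gives $\eta(B(\omega))\le Q^5n_j$. By Markov's inequality, $j$ lies in a dissolved cluster with probability at most $\beta Q^5\,\mathbb En_j$. This is at most $1/L$, because $23/30<4/5$. Dissolving thus affects expected energy at most $|x|^2/L$, which completes the proof.

## Appendix E: Proof of Theorem 5

*The reference distribution.* For a vector $s$ of intensities, put

$$q_s(y)=\exp\Big(-\frac{\sum_j\eta_js_j}{1-\epsilon}\Big)\prod_j\langle\phi_{yj}|\sigma_j(s_j)|\phi_{yj}\rangle.$$

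By (2), $\sum_yq_s(y)\le1$. Draw the family of Lemma 4 and, independently, $T\sim P_0$. Then draw $S\subset\Omega$ with probability $\nu^{|S|}(1+\nu)^{-|\Omega|}$, where $\nu=\mathcal E/Q^2$. Set

$$s_j(T,S)=s_j(T)+\beta\,\mathbf 1\Big\{j\in\bigcup_{\omega\in S}B(\omega)\Big\},\qquad q=\mathbb E\,q_{s(T,S)}.$$

This $q$ does not depend on $x$. Its mass is at most one, and normalizing it can only decrease $D(p_x\|q)$.

Fix $x$, and take either the clusters of Lemma 4 or no clusters. We bound $\log q(y)$ from below in three steps.

1. Apply Jensen's inequality to the average over the landmarks.
2. Apply $\log\mathbb E_{P_0}f\ge\mathbb E_{P_x}\log f-D(P_x\|P_0)$ to the average over $T$.
3. In the sum over $S$, keep only the term $S=\{\omega_C:y\in\mathcal M_C\}$.

Each element of $S$ costs $\log(1/\nu)$, plus at most $2$ in the exponent of $q_s$. The total is at most $L_2$. The factor $(1+\nu)^{-|\Omega|}$ costs at most $\epsilon N\mathcal E$ on average. Since each $d_j$ is non-increasing, Lemma 3(a) gives

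$$D(p_x\|q)\le(1+O(\epsilon))N\mathcal E+O(\epsilon)|x|^2+\mathbb E\Big[\sum_Cd_C+\sum_{j\ \rm unclustered}d_j(s_j(T))\Big]. \tag{E1}$$

Here the landmarks, $T\sim P_x$ and $Y\sim p_x$ are independent. We show that one of the two choices makes the last expectation at most $(F-1+O(\epsilon))|x|^2$.

*Case 1: $b(H)\ge5|x|^2\log L/\log Q$.* Use no clusters. Ports outside $H$ are active, so by (6) they cost at most $L+3\log L+O(1)$ per photon. With Lemma 3(b), the expectation is at most

$$(L+3\log L+O(1))|x|^2-b(H)\log Q\le(F-1)|x|^2.$$

*Case 2: $b(H)<5|x|^2\log L/\log Q$.* Use the clusters of Lemma 4, and condition on the landmarks. Charge each clustered port its term in (7), and each unclustered port its expected cost. There are three kinds of ports.

(i) Ports with $\mu_j\le L^{-2}$ or $\mu_j>L^3$ cost at most $L-2\log L+O(1)\le F-1$ per photon. This follows from (6), (7) and Lemma 3(b).

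(ii) Suppose $j\in G$ lies in a cluster of energy $w\ge(1-6\epsilon)\mu_j$. Then

$$(1-\epsilon)\frac w{2+w}\ge\frac{1-8\epsilon}2\min\{\mu_j,\epsilon\}.$$

If $\mu_j\le\epsilon$, the cost per photon is at most

$$L-1+4\epsilon+\max_{\mu>0}\Big[\log\mu-\frac{(1-8\epsilon)L\mu}2\Big]=F-1+O(\epsilon).$$

If $\mu_j>\epsilon$, it is at most $L+3\log L-\epsilon L/4\le F-1$.

(iii) All remaining ports cost at most $F-1+5\log L$ per photon, by (6) or (7). By Lemmas 3(c) and 4, their expected energy is at most

$$\big(10L^{-4/15}\log L+2/L\big)|x|^2\le\epsilon|x|^2/\log L.$$

Adding the three contributions in (E1) proves (9).

The duality bound $I(X;Y)\le\mathbb E\,D(p_X\|q)$, which was used for direct detection in [5], now gives $I(X;Y)\le N\mathcal E(F+O(\epsilon))$. The PPM rate preceding (1) is the matching lower bound. This proves (10).

## Appendix F: Proof of Corollary 6

Condition on the history before stage $r$, and let $N_r=\operatorname{rank}W_r$. Factor $W_r=V_rJ_r$, where $V_r$ has $N_r$ orthonormal columns. The stage is then a fixed-mixer receiver for the $N_r$-mode word $J_rx$. A stage of rank zero has an outcome independent of $x$ and contributes nothing.

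Apply (9) to each stage with $\mathcal E/\kappa$ in place of $\mathcal E$. This substitution does not increase $\epsilon$, and it increases $F$ by at most $\log\kappa$. Let $q$ be the product of the resulting conditional distributions. On every history, $\sum_rN_r\le\kappa N$ and $\sum_r|J_rx|^2\le|x|^2$. The chain rule gives

$$D(p_x\|q)\le(1+O(\epsilon))N\mathcal E+(F+\log\kappa-1+O(\epsilon))|x|^2.$$

Averaging over $X$ completes the proof.

## Appendix G: Proof of Theorem 7

*The code.* Fix $0<\lambda<1$, $0<\rho\le1$ and $0=t_0<t_1<\dots<t_R=1$. Put

$$\alpha=1+\rho\sum_{k\ge2}\frac{\lambda^{2k-2}}k,\qquad M=\Big\lfloor\frac2{\alpha\mathcal EL}\Big\rfloor,\qquad\mu=M\mathcal E,\qquad n=\Big\lfloor\frac\lambda{\rho\mu}\Big\rfloor.$$

Draw a bipartite graph with $n$ vertices on each side, including each possible edge independently with probability $\rho$. Both parties know the graph.

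The input consists of independent uniform labels $f(v)\in\mathbb Z_M$ on the vertices and signs $\chi_e\in\{\pm1\}$ on the edges. An edge $e=(u,v)$, with $u$ on the left, has its own frame of $M$ modes. The frame carries amplitude $\chi_e\sqrt\mu$ in slot $f(u)-f(v)$ and vacuum elsewhere. Every word has exactly $\mathcal E$ photons per mode. Averaged over graphs, its total energy is $W=\rho n^2\mu$.

*The receiver.* The receiver maintains a partition of the vertices into components, within which it knows all label differences. Initially the components are singletons. The edges joining two given components form a *class*. Each pulse position in a class is a known bijective function of one unknown offset in $\mathbb Z_M$.

In stage $r$ the receiver taps a fraction $\Delta_r=t_r-t_{r-1}$ of the original energy of every mode. It discards the tapped light of edges inside a component, and it detects a class of size one directly.

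For a class of size $h\ge2$, it orders the edges cyclically as $e_1,\dots,e_h$ and splits each tapped frame into two equal halves. It combines one half of $e_i$ with the other half of $e_{i+1}$ on balanced beamsplitters, matching slots that correspond to the same offset. Each of these $h$ pairs sends all its light, $\mu\Delta_r$ photons on average, to a single detector. A click identifies the offset and the product $\chi_{e_i}\chi_{e_{i+1}}$.

After the stage, components joined by a class with a click are merged. A class of size $h$ has a click with probability $1-e^{-h\mu\Delta_r}$, independently of other classes and of the input. The partition therefore evolves as if each edge opened independently with probability $1-e^{-\mu\Delta_r}$ in stage $r$. After that stage, each of the $n^2$ vertex pairs is open independently with probability $\rho(1-e^{-\mu t_r})$.

*The information.* A record has the same likelihood under all inputs consistent with it. Let $\mathsf r$ be $2n$ minus the final number of components. Let $J$ count the classes of size at least two that had a click, over all stages.

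The record fixes $\mathsf r$ independent label differences. It also fixes at least $J$ independent sign products, because the classes counted by $J$ have disjoint edge sets. Averaging over graphs,

$$I(X;Y\mid\text{graph})\ge\mathbb E\,\mathsf r\,\log M+\mathbb EJ\,\log2. \tag{G1}$$

The number $\mathsf r$ is at least the number of open edges minus the number of open cycles. There are at most $n^{2k}/(2k)$ possible cycles of length $2k$. Since $n\rho\mu\le\lambda$,

$$\mathbb E\,\mathsf r\ge\rho n^2(1-e^{-\mu})-\sum_{k\ge2}\frac{(n\rho\mu)^{2k}}{2k}\ge W\Big(1-\frac{\alpha\mu}2\Big).$$

The first term of (G1) is therefore at least $W(F-\log\alpha-o(1))$.

For the second term, condition on a given pair $e=(u,v)$ being an edge. Let $h_r$ be the size of its class at the start of stage $r$, with $h_r=0$ if $e$ is inside a component. Counting classes through their edges gives

$$\frac{\mathbb EJ}W=\sum_r\mathbb E\Big[\mathbf 1_{h_r\ge2}\frac{1-e^{-h_r\mu\Delta_r}}{h_r\mu}\Big]. \tag{G2}$$

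Put $s=\lambda t_{r-1}<1$. In a breadth-first exploration of the open components of $u$ and $v$, the binomial offspring counts converge to $\mathrm{Poisson}(s)$. The two components thus converge in law to independent, finite Galton–Watson trees.

Let $E_i$ and $O_i$ count the vertices of tree $i$ at even and odd depth. The number of left–right pairs joining the two trees is $Z_s=E_1E_2+O_1O_2$, and

$$\mathbb EZ_s=\frac{1+s^2}{(1-s^2)^2}.$$

Given the open graph, each of these pairs other than $e$ is an edge independently, with probability tending to $\rho$. Hence $h_r$ converges in law to $1+\mathrm{Binomial}(Z_s-1,\rho)$. By bounded convergence, (G2) tends to $\sum_r\Delta_r\,\pi(\lambda t_{r-1})$, where

$$\pi(s)=1-\mathbb E(1-\rho)^{Z_s-1}.$$

Some nonempty graph has a ratio of information to energy at least the ratio of the averages. Fixing that graph and applying an outer code shows that

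$$\delta_R\ge\log2\sum_{r=1}^R\Delta_r\,\pi(\lambda t_{r-1})-\log\alpha. \tag{G3}$$

*Two stages.* Take $\lambda=t_1=0.99$. By dominated convergence, as $\rho\to0$ the right side of (G3), divided by $\rho$, tends to

$$0.01\,(\mathbb EZ_{0.9801}-1)\log2-\Big(\lambda^{-2}\log\frac1{1-\lambda^2}-1\Big)>8-3.$$

A sufficiently small fixed $\rho$ therefore gives $\delta_2>0$.

*Many stages.* Take $\rho=1$, $\lambda=1/5$ and $t_r=r/R$. Now $\pi(s)=\Pr(Z_s\ge2)$, and $Z_s=1$ exactly when $E_1=E_2=1$ and $O_1O_2=0$. We have $\Pr(E_i=1)=\exp(-s(1-e^{-s}))$ and $\Pr(O_i=0)=e^{-s}$, and $O_i=0$ implies $E_i=1$. Hence

$$\pi(s)=1-e^{-2s}\big(2\exp(se^{-s})-1\big).$$

As $R\to\infty$, the sum in (G3) tends to $\int_0^1\pi(t/5)\,dt$, which evaluates to $0.0326\ldots$. Also $\log\alpha=\log(25\log(25/24))=0.0203\ldots$. The right side of (G3) thus tends to $0.0022\ldots>1/500$.
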